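\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Prw}{\Pr\nolimits_{\omega}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\OPTpub}{\OPT_{\mathtt{pub}}}
\newcommand{\OPTpri}{\OPT_{\mathtt{pri}}}
\DeclareMathOperator{\supp}{support}

\title{Bayesian Exploration with Private Types: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation system learns from users who follow its advice only when it
is in their interest to do so. Immorlica, Mao, Slivkins and Wu (2019) studied
this problem for users with private types. Their main theorem gives a policy
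with logarithmic regret against the best ``explorable'' menu of
recommendations, at the price of relaxing Bayesian incentive compatibility by
an arbitrary $\delta>0$. We give an elementary one-page proof, which also shows
that the relaxation is unnecessary: the theorem holds with $\delta=0$. The
policy reruns one fixed block of recommendations $O(\log T)$ times and then
exploits. In separate sections we derive an explicit policy for $\delta>0$ and
the companion theorems for public and reported types.
\end{abstract}

\section{Introduction}

A recommendation system finds out what is good by watching its users try
things. Each user, however, wants a good outcome for herself and is free to
ignore the advice. \emph{Bayesian Exploration} \cite{KMP,MSSW} models this
conflict. A principal advises a stream of agents, sees their rewards, and
gradually learns about an unknown state of the world. Her policy must be
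\emph{Bayesian incentive compatible} (BIC): an agent who knows the policy and
sees only her own recommendation should be willing to follow it.

Immorlica, Mao, Slivkins and Wu \cite{IMSW} let the agents have different
\emph{types}. In the hardest version the types are private, so the principal
recommends a \emph{menu}, which lists one action for each type. A menu is
\emph{eventually-explorable} in a given state if some BIC policy recommends it
in this state with positive probability. The main result of \cite{IMSW} is that
a policy can compete with the best such menu, losing only $O(\log T)$ over $T$
rounds, provided that the agents tolerate an expected loss of $\delta>0$ from
following recommendations.

\xhdr{Our scope.}
We give a short proof of this result, with the same benchmark and the same form
of the guarantee, and with exact incentive compatibility
(Theorem~\ref{thm:main}). The whole proof is Section~\ref{sec:private},
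together with two observations at the end of Section~\ref{sec:model}. The later
sections are not needed for it. They recover the other policies promised in
\cite{IMSW}: an explicit one for private types (Section~\ref{sec:explicit}),
and one with constant regret for public and reported types
(Section~\ref{sec:public}).

\xhdr{Our techniques.}
The proof in \cite{IMSW} shows by induction that $l$ phases of their policy
explore whatever any BIC policy can explore in $l$ rounds. For this it compares
the information held by two different policies, via conditional mutual
information, the inequalities of Fano and Pinsker, and an approximate
``information-monotonicity'' lemma. The error in this comparison is the source
of $\delta$.

We make no such comparison. Each eventually-explorable menu comes, by
definition, with a BIC policy that witnesses this property. We run these
finitely many witnesses one after another, each ignoring the data collected by
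the others, which leaves all incentives intact. The resulting block may be very
unlikely to reach a given menu, but this does not matter: the
\emph{distribution} of its transcript determines which menus are
eventually-explorable and what each of them is worth. There are only finitely
many candidates for this distribution, so $O(\log T)$ independent runs identify
it.

\xhdr{Discussion.}
Theorem~\ref{thm:main}, like the theorem it strengthens, asserts that a policy
exists. Our proof selects the witnesses once for each problem instance and does
not say how to find them, whereas the proof in \cite{IMSW} builds its policy
from linear programs. This is why we include Section~\ref{sec:explicit}, which
gives such a construction without information theory. That construction needs
$\delta>0$, as does the original. Like \cite{IMSW}, we do not optimize the
instance-dependent constants.

\xhdr{Related work.}
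The model goes back to \cite{KMP}, and each of its rounds is a persuasion game
in the sense of \cite{KG}. Regret is studied in \cite{MSS}, and explorability in
\cite{MSSW,SS}. For stochastic rewards, \cite{MSSW} obtain logarithmic regret
with an exactly BIC policy, but only against policies whose incentive
constraints hold with a fixed positive margin. Private types are also treated
in \cite{CFK}, with payments, and in \cite{KSG}, with warm-up data. We are not
aware of another proof of the main theorem of \cite{IMSW}.

Our tools are standard. That BIC policies can be composed was observed in
\cite{MSS,MSSW}, and \cite{HNSW} note that one can rerun such a policy to get
more samples. Lemma~\ref{lem:mle} is the classical Bhattacharyya bound; see
\cite{Kailath}. The plan of exploring for $O(\log T)$ rounds, identifying one
of finitely many distributions, and then exploiting is from \cite{IMSW}, who
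also remark that mere existence of a good policy is easy for public types. Our
contribution is the observation that, for private types, rerunning the
witnesses can replace the entire inductive analysis and removes $\delta$. Ideas
borrowed for the later sections are credited there.

\section{Model and Preliminaries}\label{sec:model}

We use the model of \cite{IMSW}. A \emph{problem instance} consists of finite
sets of states $\Omega$, types $\Theta$ and actions $\A$, a prior $\Pr[\omega]$
on states, a distribution $\Pr[\theta]$ on types, and a reward function
$u:\Theta\times\A\times\Omega\to[0,1]$. States and types of probability zero
are discarded. A \emph{menu} is a map $m:\Theta\to\A$, and $\M$ is the set of
all menus.

The state $\omega_0$ is drawn once from the prior and is not revealed. In each
round $t=1,\dots,T$, the principal's randomized \emph{policy} recommends a menu
$m_t$ to a new agent, whose type $\theta_t$ is drawn independently of
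everything else. The agent takes action $a_t=m_t(\theta_t)$, and the principal
observes the reward $r_t=u(\theta_t,a_t,\omega_0)$. Until
Section~\ref{sec:public} types are \emph{private}: the principal never observes
$\theta_t$.\footnote{One may let her observe the action too, as in
\cite[Section 5]{IMSW}. All our proofs apply to that convention, with the pair
$(a_t,r_t)$ recorded in place of $r_t$.}
We write $\Prw$ and $\E_\omega$ for probability and expectation given
$\omega_0=\omega$.

\xhdr{Bayesian incentive compatibility.}
For $\delta\ge0$, a policy is \emph{$\delta$-BIC} if
\begin{equation}\label{eq:bic}
\E\big[\,u(\theta,m(\theta),\omega_0)-u(\theta,a,\omega_0)\;\big|\;m_t=m\,\big]
\;\ge\;-\delta
\end{equation}
for all rounds $t$, types $\theta$, actions $a$, and menus $m$ with
$\Pr[m_t=m]>0$. As above, the probabilities assume that earlier agents followed
their recommendations. \emph{BIC} means $0$-BIC.

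\xhdr{Explorability and benchmark.}
Let $\M_\omega$ be the set of menus that are \emph{eventually-explorable} in
state $\omega$: those $m$ for which some BIC policy has $\Prw[m_t=m]>0$ in some
round $t\in\mathbb{N}$. This set does not depend on $T$. The benchmark is
\[
\OPTpri=\sum_{\omega\in\Omega}\Pr[\omega]\max_{m\in\M_\omega}v(m,\omega),
\qquad\text{where}\quad
v(m,\omega)=\sum_{\theta\in\Theta}\Pr[\theta]\,u(\theta,m(\theta),\omega).
\]

\xhdr{Restarting.}
Suppose that, at a time fixed in advance, the principal starts a BIC policy
\emph{afresh}: from its first round, with new random bits, ignoring all earlier
observations. Then \eqref{eq:bic} holds with $\delta=0$ throughout this run.
Indeed, \eqref{eq:bic} depends only on the joint distribution of the state and
the current menu. Since types are i.i.d., this distribution is the same as in
the corresponding round of the original policy. Moreover, disjoint runs are
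independent given the state.

\xhdr{Greedy menus.}
Let $Z$ be some data that the principal holds before round $t$. A menu is
\emph{greedy given $Z$} if it assigns to each type $\theta$ an action $a$
maximizing $\E[u(\theta,a,\omega_0)\mid Z]$. If $m_t$ is a function of $Z$ and
is greedy given $Z$, then \eqref{eq:bic} holds with $\delta=0$ conditionally on
each value of $Z$ that yields $m$, and hence on average. Also, given $Z$, its
expected reward is at least that of any other menu computed from $Z$, because
this is so for each type.

\section{Private Types}\label{sec:private}

The following theorem implies \cite[Theorem 5.1]{IMSW}, since a BIC policy is
$\delta$-BIC for every $\delta>0$.

\begin{theorem}\label{thm:main}
For every problem instance with private types there is a constant $C$ such
that, for each $T\ge2$, some BIC policy has expected total reward at least
$(T-C\log T)\cdot\OPTpri$.
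\end{theorem}

\subsection{A single block of exploration}

For each state $\omega$ and each $m\in\M_\omega$, fix a BIC policy and a round
in which it recommends $m$ with positive probability in state $\omega$. Stop
the policy after this round. Let $B$, the \emph{block}, run these finitely many
policies one after another, each afresh. Then $B$ is BIC, and its length $n$
depends only on the instance. Let $Q_\omega$ be the distribution, in state
$\omega$, of its \emph{transcript} $(m_1,r_1,\dots,m_n,r_n)$. There are
finitely many possible transcripts.

For each state $\omega$, fix a menu $m^*(\omega)$ that maximizes
$v(\cdot,\omega)$ over $\M_\omega$.

\begin{lemma}\label{lem:block}
If $Q_{\omega'}=Q_\omega$, then
$v(m^*(\omega'),\omega)=\max_{m\in\M_\omega}v(m,\omega)$.
\end{lemma}

\begin{proof}
A menu $m$ lies in $\M_\omega$ if and only if $B$ has $\Prw[m_t=m]>0$ for some
$t\le n$. Here ``only if'' holds by construction, and ``if'' holds because $B$
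is BIC. For such $t$ we have $v(m,\omega)=\E_\omega[r_t\mid m_t=m]$, since
$\theta_t$ is independent of $(\omega_0,m_t)$. Thus $Q_\omega$ determines both
the set $\M_\omega$ and the function $v(\cdot,\omega)$ on it. So $m^*(\omega')$
and $m^*(\omega)$ maximize the same function over the same set.
\end{proof}

It remains to learn $Q_\omega$, which we do by maximum likelihood.

\begin{lemma}\label{lem:mle}
For any family $(Q_\omega)_{\omega\in\Omega}$ of distributions on a finite set
there is $\rho\in(0,1)$ such that the following holds for all $\omega$ and $N$.
Draw $Y_1,\dots,Y_N$ independently from $Q_\omega$, and let
$L(\omega')=\prod_iQ_{\omega'}(Y_i)$. Then with probability at least
$1-|\Omega|\rho^N$, every state $\omega'$ with $L(\omega')\ge L(\omega)$ has
$Q_{\omega'}=Q_\omega$.
\end{lemma}

\begin{proof}
Any two distinct distributions $P,Q$ satisfy
\[
\textstyle\sum_y\sqrt{P(y)Q(y)}
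=1-\frac12\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2<1 .
\]
Let $\rho\in(0,1)$ be an upper bound on this sum over the finitely many pairs
of distinct distributions in the family. If $Q_{\omega'}\ne Q_\omega$, then by
Markov's inequality and independence,
\[
\Pr[L(\omega')\ge L(\omega)]\le\E\sqrt{L(\omega')/L(\omega)}
=\Big(\textstyle\sum_y\sqrt{Q_\omega(y)Q_{\omega'}(y)}\Big)^N\le\rho^N.
\]
Now take a union bound over $\omega'$.
\end{proof}

\subsection{Main Recommendation Policy}

Take $\rho$ from Lemma~\ref{lem:mle} for the transcript distributions, and let
$N=\lceil\ln(|\Omega|T)/\ln(1/\rho)\rceil$. The policy has two parts, and is
cut off after round $T$.
\begin{enumerate}
\item \emph{Exploration.} Run $B$ afresh $N$ times, obtaining transcripts
$Y_1,\dots,Y_N$.
\item \emph{Exploitation.} In all later rounds, recommend a greedy menu given
$(Y_1,\dots,Y_N)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
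The policy is BIC, since it consists of fresh runs of a BIC policy followed by
greedy menus.

Let $\hat\omega$ be a state that maximizes the likelihood $L$ of the
transcripts. In state $\omega$ the transcripts are independent draws from
$Q_\omega$, so by Lemma~\ref{lem:mle} we have $Q_{\hat\omega}=Q_\omega$ with
probability at least $1-1/T$. The greedy menu is at least as good as
$m^*(\hat\omega)$, which is computed from the same data. Rewards are
non-negative, so Lemma~\ref{lem:block} gives, for each round $t>nN$,
\[
\E[r_t]\;\ge\;\E\big[v(m^*(\hat\omega),\omega_0)\big]\;\ge\;(1-1/T)\cdot\OPTpri .
\]
Summing over these rounds, the expected total reward is at least
$(T-nN-1)\cdot\OPTpri$; this is trivially true if $nN\ge T$. Finally,
$nN+1\le C\log T$ for all $T\ge2$, where $C$ depends only on $n$, $\rho$ and
$|\Omega|$.
\end{proof}

\section{An Explicit Policy for Private Types}\label{sec:explicit}

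If we allow $\delta>0$, the witnesses can be replaced with linear programs. The
policy below is a streamlined version of the one in \cite{IMSW}. Its phases and
its use of maximal support come from \cite{MSSW,IMSW}. Its analysis tracks a
partition of $\Omega$ in place of mutual information.

\begin{theorem}\label{thm:explicit}
Fix a problem instance with private types and $\delta\in(0,1]$. For each
$T\ge2$, the policy in Section~\ref{sec:explicit-policy} is $\delta$-BIC and
has expected total reward at least $(T-C\log T)\cdot\OPTpri$, where $C$ depends
only on the instance and $\delta$. It is built from at most $|\Omega|^2|\M|$
linear programs, each with $|\Omega||\M|$ variables and independent of $T$.
\end{theorem}

\subsection{A single round with a known cell}

\xhdr{Max-support schemes.}
A \emph{scheme} $x$ assigns to each state $\omega$ a distribution $x_\omega$
over menus. It is \emph{feasible} for a partition $\Pi$ of $\Omega$ if
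$\omega\mapsto x_\omega$ is constant on each cell of $\Pi$ and
\begin{equation}\label{eq:scheme}
\sum_{\omega}\Pr[\omega]\,x_\omega(m)\,
\big(u(\theta,m(\theta),\omega)-u(\theta,a,\omega)\big)\ge0
\qquad\text{for all }m,\theta,a.
\end{equation}
The feasible schemes form a polytope. It is non-empty, since one can always
recommend a menu that is greedy given no data. Maximize each coordinate
$x_\omega(m)$ over this polytope and average the maximizers. The result is a
\emph{max-support} scheme for $\Pi$: it is feasible, and it is positive in
every coordinate in which some feasible scheme is positive.

\xhdr{Refining the partition.}
Let $D_\omega(r\mid m)$ be the probability that menu $m$ yields reward $r$ in
state $\omega$. Start with $\Pi_0=\{\Omega\}$. Given $\Pi_k$, let $x^k$ be a
max-support scheme for it, and define a distribution over menu-reward pairs by
\[
Q^k_\omega(m,r)=x^k_\omega(m)\cdot D_\omega(r\mid m).
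\]
Obtain $\Pi_{k+1}$ by splitting each cell of $\Pi_k$ according to the value of
$Q^k_\omega$. Stop at the first $d$ with $\Pi_{d+1}=\Pi_d$. Every earlier step
increases the number of cells, so $d<|\Omega|$. This gives the claimed number
of linear programs.

\begin{lemma}\label{lem:cover}
$\M_\omega\subseteq\supp(x^d_\omega)$ for every state $\omega$.
\end{lemma}

\begin{proof}
Fix a BIC policy. In state $\omega$, the probability that its run begins with a
given sequence $h=(m_1,r_1,\dots,r_{t-1},m_t)$ is
\begin{equation}\label{eq:factor}
\Prw[h]=c(h)\cdot\textstyle\prod_{s<t}D_\omega(r_s\mid m_s),
\end{equation}
where $c(h)$ is the probability that the policy outputs $m_1,\dots,m_t$ when
fed the rewards $r_1,\dots,r_{t-1}$. Note that $c(h)$ does not depend on
$\omega$.

We show by induction on $t$ that $\omega\mapsto\Prw[h]$ is constant on each
cell of $\Pi_d$. This is clear for $t=1$. Suppose it holds for $t$. Then the
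distributions of the round-$t$ menu in the various states form a feasible
scheme for $\Pi_d$. Since $x^d$ is max-support,
\begin{equation}\label{eq:support}
\Prw[m_t=m]>0\quad\Longrightarrow\quad x^d_\omega(m)>0.
\end{equation}
Now fix a cell and an extension $h'=(h,r_t,m_{t+1})$. If $\Prw[h]=0$ on the
cell, then $\Prw[h']=0$ on it too. Otherwise, by \eqref{eq:factor} and
\eqref{eq:support},
\[
\Prw[h']=\Prw[h]\cdot\frac{Q^d_\omega(m_t,r_t)}{x^d_\omega(m_t)}
\cdot\frac{c(h')}{c(h)},
\]
and every factor is constant on the cell because $\Pi_{d+1}=\Pi_d$. This
completes the induction. So \eqref{eq:support} holds in all rounds, which
proves the lemma.
\end{proof}

\subsection{Explicit Recommendation Policy}\label{sec:explicit-policy}

Let $\rho\in(0,1)$ satisfy Lemma~\ref{lem:mle} for each of the families
$Q^0,\dots,Q^d$. Let $q$ be the smallest positive value of
$\sum_\omega\Pr[\omega]\,x^k_\omega(m)$ over all $k\le d$ and $m\in\M$. Set
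\[
\varepsilon=\min(1/T,\;\delta q/2),\qquad
N=\big\lceil\ln(|\Omega|^2/\varepsilon)/\ln(1/\rho)\big\rceil .
\]
The policy maintains a guess for the state, starting from an arbitrary
$g_0\in\Omega$. All ties are broken by a fixed rule.
\begin{enumerate}
\item \emph{Exploration.} In phase $k=0,\dots,d-1$, recommend $N$ menus drawn
independently from $x^k_{g_k}$. Let $g_{k+1}$ be a state $\omega'$ in the
$\Pi_k$-cell of $g_k$ that maximizes $\prod_tQ^k_{\omega'}(m_t,r_t)$, where $t$
ranges over this phase.
\item \emph{Exploitation.} In all later rounds, recommend a greedy menu given
the menus and rewards from exploration. (The posterior is proportional to
$\Pr[\omega]\prod_tD_\omega(r_t\mid m_t)$.)
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Fix the state $\omega$, and call $g_k$ \emph{correct} if it lies in the
$\Pi_k$-cell of $\omega$. The guess $g_0$ is correct. Given that $g_k$ is
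correct, phase $k$ produces $N$ independent draws from $Q^k_\omega$, so by
Lemma~\ref{lem:mle} the guess $g_{k+1}$ is correct with probability at least
$1-|\Omega|\rho^N$. Hence, in every state, all guesses are correct with
probability at least $1-d|\Omega|\rho^N\ge1-\varepsilon$.

\emph{Incentives.} Exploitation rounds are greedy, so consider a round $t$ in
phase $k$ and a menu $m$ with $\Pr[m_t=m]>0$. By the previous paragraph,
$|\Prw[m_t=m]-x^k_\omega(m)|\le\varepsilon$ for all $\omega$. Reward
differences lie in $[-1,1]$, so \eqref{eq:scheme} gives, for all $\theta$ and
$a$,
\[
\sum_\omega\Pr[\omega]\,\Prw[m_t=m]\,
\big(u(\theta,m(\theta),\omega)-u(\theta,a,\omega)\big)\ge-\varepsilon .
\]
Also $x^k_g(m)>0$ for some state $g$, so $\Pr[m_t=m]\ge q-\varepsilon\ge q/2$.
Dividing, the left-hand side of \eqref{eq:bic} is at least
$-2\varepsilon/q\ge-\delta$.

\emph{Rewards.} Let $\hat m$ maximize $v(\cdot,g_d)$ over $\supp(x^d_{g_d})$.
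If $g_d$ is correct in state $\omega$, then $Q^d_{g_d}=Q^d_\omega$, since
$\Pi_{d+1}=\Pi_d$. In this case $x^d_{g_d}$ and $x^d_\omega$ have the same
support, and $v(\cdot,g_d)=v(\cdot,\omega)$ on it. Lemma~\ref{lem:cover} then
yields $v(\hat m,\omega)\ge\max_{m\in\M_\omega}v(m,\omega)$. The greedy menu is
at least as good as $\hat m$, so each round $t>dN$ has
$\E[r_t]\ge(1-1/T)\cdot\OPTpri$. The total is at least
$(T-dN-1)\cdot\OPTpri$, and $dN+1=O(\log T)$.
\end{proof}

\section{Extension to Public and Reported Types}\label{sec:public}

With \emph{reported} types, the principal recommends a menu as before and
learns $\theta_t$ at the end of round $t$. With \emph{public} types, she sees
$\theta_t$ first and recommends a single action $a_t$. BIC then means that
$a_t$ maximizes $\E[u(\theta_t,a,\omega_0)\mid\theta_t,a_t]$ over $a\in\A$. Let
$\A_{\omega,\theta}$ be the set of actions that some BIC policy for public
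types recommends to type $\theta$, in some round, with positive probability in
state $\omega$. The benchmark for both models is
\[
\OPTpub=\sum_{\omega,\theta}\Pr[\omega]\Pr[\theta]
\max_{a\in\A_{\omega,\theta}}u(\theta,a,\omega).
\]
Rerunning a block also gives the results of
\cite[Theorem 4.1 and Section 4.3]{IMSW}.

\begin{theorem}\label{thm:public}
For every problem instance with public or reported types there are a constant
$C$ and a BIC policy whose expected total reward is at least
$(T-C)\cdot\OPTpub$ for all $T$. The policy explores for at most $C$ rounds in
expectation. When exploration is complete, each type $\theta$ has taken each
action in $\A_{\omega_0,\theta}$.
\end{theorem}

It suffices to treat reported types. Indeed, with public types one can run a
BIC policy for reported types and announce only $m_t(\theta_t)$. This is BIC,
by averaging \eqref{eq:bic} over the menus that give the same action to
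$\theta_t$. Call a triple $(\omega,\theta,a)$ with $a\in\A_{\omega,\theta}$ a
\emph{target}. We obtain a witness for each target by guessing types, a device
from \cite{IMSW}.

\begin{claim}\label{cl:guess}
For each target $(\omega,\theta,a)$ there is a finite BIC policy for reported
types under which, in state $\omega$, some agent of type $\theta$ takes action
$a$ with positive probability.
\end{claim}

\begin{proof}
Let $\pi$ be such a policy for public types; it exists by definition. In each
round $t$, draw a uniformly random guess $\hat\theta_t\in\Theta$, and let $G_t$
be the event that all earlier guesses were right. If $G_t$ fails, recommend a
menu that is greedy given only this fact. If $G_t$ holds, let $\hat a_t$ be the
action that $\pi$ would now recommend to type $\hat\theta_t$. Recommend the
menu that assigns $\hat a_t$ to $\hat\theta_t$, and assigns to every other type
a best action given $(G_t,\hat\theta_t,\hat a_t)$.

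Since the guesses are uniform, $(G_t,\hat\theta_t)$ is independent of the tuple
consisting of the state, the random bits of $\pi$, and the earlier types. So,
given $G_t$ and $\hat\theta_t=\theta'$, the pair $(\omega_0,\hat a_t)$ is
distributed as $(\omega_0,a_t)$ is under $\pi$ given $\theta_t=\theta'$. As
$\pi$ is BIC, $\hat a_t$ is a best action for $\hat\theta_t$ given
$(G_t,\hat\theta_t,\hat a_t)$. Thus the whole menu is greedy, and the policy is
BIC. Whatever the state, the bits of $\pi$ and the types are, all guesses are
right with positive probability, and then the agents act exactly as they do
under $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
Concatenate the policies from Claim~\ref{cl:guess}, each started afresh, into a
BIC block of length $n$, and run this block repeatedly. Let $\xi_j$ consist of
the random bits and the types in the $j$-th run. The $\xi_j$ are i.i.d.\ and
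independent of $\omega_0$. Say that $\xi_j$ \emph{hits} a target
$(\omega,\theta,a)$ if the block, run with $\xi_j$ in state $\omega$, would
make an agent of type $\theta$ take action $a$. After the $j$-th run the
principal knows $\xi_j$, so she can check this for every target, whatever the
true state is.

Let $\tau$ be the first $j$ such that every target is hit by one of
$\xi_1,\dots,\xi_j$. It is a maximum of finitely many geometric random
variables, so $C=n\,\E[\tau]$ is finite. The policy stops exploring after run
$\tau$, and from then on recommends a greedy menu given everything it has
observed.

Consider a round $t$ with $(j-1)n<t\le jn$. The event $\{\tau\ge j\}$ depends
only on $\xi_1,\dots,\xi_{j-1}$, so conditioning on it does not change the
distribution of $(\omega_0,\xi_j)$. Hence \eqref{eq:bic} holds with $\delta=0$
given this event. It also holds given the complement, on which the menu is
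greedy. So the policy is BIC.

After run $\tau$, the principal has observed $u(\theta,a,\omega_0)$ for all
$\theta$ and all $a\in\A_{\omega_0,\theta}$. The greedy menu is at least as good
as the menu of best observed actions. Since $\tau$ is independent of
$\omega_0$, we get $\E[r_t]\ge\Pr[n\tau<t]\cdot\OPTpub$. Finally,
$\sum_{t\le T}\Pr[n\tau<t]\ge T-n\,\E[\tau]=T-C$.
\end{proof}

\end{document}
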